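# Testing for Differences in Incentives When Networks Have Multiple Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a network looks different after a treatment, have the agents' incentives changed, or has the network only moved to another equilibrium? This paper gives a test that separates the two using one survey before the treatment and one after. Links are revised by logit best response. The model allows an unknown payoff for every pair of agents, arbitrary transitivity externalities, and nonparametric popularity and congestion externalities. Neither network needs to be close to stationarity, and the treatment may move the network to any equilibrium. The test applies the $\infty\to1$ norm to the residuals of a logit regression and is computable in polynomial time. The main result is that it detects a change in homophily with respect to an unobserved attribute at the rate that is optimal when all links are independent. The restriction to sparse networks cannot be removed.

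## 1 Introduction

This paper develops a test of whether a treatment changed the incentives to form links when links are interdependent. The data are two surveys of the same agents. Auerbach (2022) showed that, when links are independent, the $\infty\to1$ norm of the difference between the two adjacency matrices detects a large class of changes. Under independence, a change in incentives is the same thing as a change in the distribution of the network.

What can be learned when it is not? If agents value common friends or popular partners, one set of incentives can sustain very different networks. A treatment may then transform the network without changing anyone's payoffs. Nor can the surveys be treated as draws from a stationary distribution, since reaching it can take exponentially long (Bhamidi, Bresler and Sly 2011). With an unknown payoff for every pair, the model also has more parameters than the data have entries.

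Section 2 describes the model and the testing problem. Section 3 describes the test. It keeps the pairs that are linked in exactly one survey and have no common friend, fits a logit with agent effects to the direction of the change, and measures the residuals in the $\infty\to1$ norm.

Section 4 contains the main results. Suppose there are $N$ agents with about $d$ links each, and payoffs per link are of order at most $\ln N$. The test controls size once the dates of the surveys are spread over about $d\ln N$ rounds of link revision, regardless of the mixing time. If the network is sparse and every pair has a baseline chance of linking of order at least $d/N$, the test detects a change of size $\delta$ in homophily with respect to an unobserved attribute as soon as $\delta^2d\to\infty$. This is the condition in Auerbach (2022) for independent links. Externalities, serial dependence and equilibrium selection therefore cost nothing in the rate.

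Intuitively, a network that has evolved for a while need not be close to stationarity, but each link is close to a best response to the others. I show that this remains true conditional on the other survey. As a consequence, the retained links are within relative entropy $O(N)$ of independent logit draws. That is far too weak for a central limit theorem. It is enough for the $\infty\to1$ norm, which exceeds a large multiple of its typical size with probability exponentially small in $N$.

Section 5 gives two limits that apply to every test. The rate cannot be improved, and incentives cannot be tested at all once degrees reach the order $\sqrt{N\ln N}$. Proofs are in the appendix.

## 2 Framework

### 2.1 Model

There are $N\ge2$ agents. A network $z$ is a set of unordered pairs $e=ij$. It has $|z|$ links, and $z+e$ is the network with $e$ added. Incentives in period $t\in\{1,2\}$ are described by a real-valued *potential* $U_t$ with $U_t(\emptyset)=0$. The marginal payoff of a link $e\notin z$ is $U_t(z+e)-U_t(z)$.

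Links follow logit best-response dynamics, as in Blume (1993) and Mele (2017). Each pair revises its link at a rate of at least one. The rate may depend on the pair, the period and the other links, but not on the pair's own link. At a revision the pair is linked with probability $\ell(\text{marginal payoff})$, where $\ell(w)=1/(1+e^{-w})$. The process is reversible with respect to $P_t(z)\propto e^{U_t(z)}$. It is not assumed that any network is drawn from $P_t$.

The data are generated in three spells.

1. The network starts from an arbitrary distribution and evolves under $U_1$ for a time $s_1$. The first survey records it as $D_1$.
2. It evolves under $U_1$ for a further time $s_2$, and then the treatment arrives. The treatment replaces $U_1$ with $U_2$. It also replaces the current network with a draw from an arbitrary distribution, which may depend on the current network but not otherwise on the past.
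3. The network evolves under $U_2$ for a time $s_3$. The second survey records it as $D_2$.

The durations $s_1,s_2,s_3$ are independent, uniform on $[0,T]$, and independent of everything else. A treatment that leaves the links in place gives a panel on one network. A treatment that redraws them from scratch gives two unrelated networks. Probabilities below average over the durations, so an error bound $\varepsilon$ implies the bound $\sqrt\varepsilon$ for all but a fraction $\sqrt\varepsilon$ of fixed schedules.

Payoffs are restricted only for pairs without a common friend. Let $d_k\ge1$ bound the expected degree of agent $k$ in both surveys. Whenever $e=ij\notin z$ and $i,j$ have no common friend in $z$, I assume that
$$U_t(z+e)-U_t(z)=\theta_{ij,t}+a_{i,t}(z)+a_{j,t}(z)+r_{ij,t}(z),\tag{1}$$
where all the functions $a_{k,t}$ are bounded by $A$ in absolute value and
$$r_{ij,t}(z)^2+\sum_k d_k\big(a_{k,t}(z+e)-a_{k,t}(z)\big)^2\le B^2\Big(\frac1{d_i}+\frac1{d_j}\Big).\tag{2}$$

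The *direct payoffs* $\theta_{ij,t}$ are unrestricted. The *agent effect* $a_{k,t}$ is an unknown function of the entire network, and $r_{ij,t}$ is a remainder. Condition (2) says that a single link has a small influence. It does not say that externalities are weak in total: $A$ and $B$ may be arbitrarily large constants, and there may be many equilibria. The researcher needs to know only the bound $A$.

### 2.2 Testing problem

Let $\delta_{ij}=\theta_{ij,1}-\theta_{ij,2}$. The problem is to test
$$H_0:\ \delta_{ij}=0\ \text{ for all } ij.$$
The externalities may differ between periods under $H_0$. In particular, $H_0$ contains the hypothesis $U_1=U_2$ that the treatment does not affect incentives. Changes of the form $\delta_{ij}=\beta_i+\beta_j$ are absorbed by the agent effects. Example 3 below shows why this is necessary.

Ghoshdastidar et al. (2020) and Auerbach (2022) compare networks with independent links. Tests for dependent links in Bresler and Nagaraj (2018) use a draw from the stationary distribution, and the two-sample tests of Ghosh, Karmakar and Lahiry (2026) use repeated samples. Pelican and Graham (2020) test the null of no strategic interaction.

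The closest econometric work allows for strategic interaction under the null. Gao and Li (2026) obtain finite-sample inference from one pairwise stable network under arbitrary equilibrium selection. Their payoffs are a finite-dimensional index with identically distributed shocks, and Gao, Li and Xu (2026) study identification when agent effects are added. Dano, Graham and Sbai Sassi (2026) allow unrestricted pair effects in a parametric discrete-time model observed in consecutive periods. Here both pair effects and externalities are nonparametric, and no individual transition is observed. To my knowledge, no earlier test controls size in this setting.

Several ingredients are borrowed.

- Conditioning on a change to remove a fixed effect is due to Chamberlain (1980). Exchanging disagreements between two Gibbs samples goes back to van den Berg (1993). Chandrasekhar and Jackson (2025) use links outside triangles to isolate direct link formation.
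- Balasubramanian et al. (2022) and Liu et al. (2024) show that reversible dynamics are locally stationary at a random time. Jayakumar et al. (2024) use a related property to learn from many metastable samples. Lemma 1 extends this principle to the joint law of two dependent surveys.
- Approximating a Gibbs measure by a mixture of product measures is the theme of Eldan and Gross (2018) and Austin (2019). Conditioning on a noisy observation to obtain such a mixture follows El Alaoui and Montanari (2022).

### 2.3 Examples

**Example 1: transitivity and support.** Let $\tau_t(z)$ be any function of the set of triangles in $z$. Linking two agents without a common friend creates no triangle, so $\tau_t$ can be added to the potential without affecting (1) or (2). This covers triad-specific bonuses of either sign, rewards for supported links or cliques, and interactions between distant triangles.

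**Example 2: popularity and congestion.** The potential may include $\sum_k d_k\,\phi_{k,t}(\deg_k(z)/d_k)$, where the $\phi_{k,t}$ are unknown functions with bounded first and second derivatives. Take $a_{k,t}(z)$ to be the increase in the $k$th term from one more link. It changes by $O(1/d_k)$ when $k$ gains a link, so (2) holds. The same calculation covers a community-wide term $m\,\phi_t(|z|/m)$ with $m=\frac12\sum_kd_k$.

**Example 3: two equilibria.** Let $m=(N-1)d/2$ with $1\le d=o(N)$. In both periods, let the marginal payoff be $\ln(d/N)$ when $|z|\le1.25m$, let it be $\ln(2d/N)$ when $|z|\ge1.75m$, and interpolate linearly. This is a case of Example 2. Use unit revision rates. Start from independent links with odds $d/N$, and let the treatment redraw them with odds $2d/N$.

By a Chernoff bound, for $T$ polynomial in $N$ the number of links stays in its initial flat region in each period with probability tending to one. The data are therefore asymptotically indistinguishable from independent Erdős–Rényi networks with degrees about $d$ and $2d$. The density doubles although incentives are identical.

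## 3 Testing procedure

Let $G$ be the set of pairs that are linked in exactly one survey and have no common friend in $D_1\cup D_2$. Let $n=|G|$. For $e\in G$, set $\epsilon_e=1$ if $e\in D_1$ and $\epsilon_e=-1$ if $e\in D_2$.

For $\eta\in\mathbb R^G$, let $Q_\eta$ be the law of independent signs with $Q_\eta(\epsilon_e=1)=\ell(\eta_e)$. For $\beta\in\mathbb R^N$, write $\beta\oplus\beta=(\beta_i+\beta_j)_{ij\in G}$. A vector indexed by $G$ is identified with the symmetric $N\times N$ matrix that is zero outside $G$. For such a matrix, define
$$S(Y)=\max\Big\{\sum_{i,j}Y_{ij}\langle u_i,v_j\rangle:\ \|u_i\|_2,\|v_j\|_2\le1\Big\},$$
where $u_i$ and $v_j$ are vectors of any dimension. This is the semidefinite approximation used by Auerbach (2022). Grothendieck's inequality gives $\|Y\|_{\infty\to1}\le S(Y)\le2\|Y\|_{\infty\to1}$ (see Alon and Naor 2006).

The test has two steps and a tuning parameter $\omega>0$.

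1. Choose $\hat\beta\in[-2A,2A]^N$ to maximize $Q_{\beta\oplus\beta}(\epsilon)$, and set $\hat b_{ij}=\tanh((\hat\beta_i+\hat\beta_j)/2)$ for $ij\in G$.
2. Reject $H_0$ if $S(\epsilon-\hat b)>\omega\sqrt{Nn}$.

Both steps are convex programs. Neither requires simulating the model or finding its equilibria.

## 4 Size and power

### 4.1 Assumptions and constructions

**Assumptions:** Conditions (1) and (2) hold, and $|\delta_{ij}|\le A$ for all $ij$. $\square$

The letter $C$ denotes constants that depend only on $A$ and $B$. Below, $\mathrm{ent}$ is Shannon entropy, $\mathrm{KL}$ is relative entropy, and $\mathcal O$ consists of $G$ and both surveys outside $G$. The data are equivalent to $(\mathcal O,\epsilon)$.

**Constructions:**
$$\Lambda=\sup\mathrm{ent}(Z)+2\sup|E\,U_t(Z)|,\qquad \Gamma=1+\frac{\Lambda}{NT},$$
$$\rho^2=\min_{\beta\in\mathbb R^N}\sum_{ij\in G}(\delta_{ij}-\beta_i-\beta_j)^2,$$
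$$\gamma=\min\{\lambda\ge0:\ \delta_{ij}=\lambda\langle u_i,v_j\rangle\text{ for all } i\ne j,\ \ \|u_i\|_2,\|v_j\|_2\le1\}.\quad\square$$

The suprema run over all fixed values of the durations and all dates. Here $Z$ is the network at that date, including just after the treatment, and $U_t$ is the potential then in force.

The constant $\Lambda$ does not involve the mixing time or the normalizing constant of $P_t$. Suppose the expected number of links never exceeds $m\ge1$ and $|U_t(z)|\le L|z|$. Subadditivity of entropy gives
$$\Lambda\le m(2L+2\ln N+1).$$
If $m=O(Nd)$ and $L=O(\ln N)$, then $\Gamma$ is bounded as soon as $T\ge d\ln N$.

The quantity $\rho^2$ is the part of the change in payoffs that agent effects cannot explain on the retained pairs. The quantity $\gamma$ measures the complexity of the change. If $\delta_{ij}$ depends only on which of $k$ groups $i$ and $j$ belong to, then $\gamma\le\sqrt k\max|\delta_{ij}|$.

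### 4.2 Approximate independence

The first result reduces the problem to one with independent links.

**Theorem 1:** There is a random vector $\beta\in[-2A,2A]^N$, defined jointly with the data, such that
$$E\,\mathrm{KL}\big(\mathrm{Law}(\epsilon\mid\mathcal O,\beta)\ \big\|\ Q_{\delta+\beta\oplus\beta}\big)\le CN\Gamma.$$
If $H_0$ holds and the terms $a$ and $r$ in (1) vanish, then also
$$E\,\mathrm{KL}\big(\mathrm{Law}(\epsilon\mid\mathcal O)\,\|\,Q_0\big)\le6\Lambda/T.\quad\square$$

In words, the transitivity externalities, the initial condition and the choice of equilibrium affect the signs $\epsilon$ essentially only through $N$ agent effects. The vector $\beta$ is a noisy version of the realized difference in agent effects between the surveys.

The second claim covers Example 1 when there are no other externalities. By Pinsker's inequality, any randomization test of nominal level $\alpha$ that flips the signs on $G$ then has size at most $\alpha+\sqrt{3\Lambda/T}$. This requires no tuning parameter, but it needs a longer horizon than the test of Section 3.

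### 4.3 Consistency

The main finite-sample result is Theorem 2.

**Theorem 2:** For every $N\ge2$, $T>0$ and $\omega>0$, the test of Section 3 satisfies the following.

(a) Under $H_0$, $\ P(\text{reject})\le C\Gamma/\omega^2$.

(b) For every $\delta$, $\ P\big(\text{do not reject, and }\rho^2>C\gamma\,\omega\sqrt{Nn}\big)\le C\Gamma/\omega^2$. $\square$

The bounds are uniform over direct payoffs, externalities, revision rates, initial conditions and treatments. If $\Gamma$ is bounded, the size tends to zero whenever $\omega\to\infty$, however slowly. Part (a) also holds for the hypothesis $\delta=\delta^0$ if $\delta^0$ is used as an offset in the logit. Inverting the test therefore gives a confidence region for the change in payoffs.

The condition in part (b) involves the observed set $G$, much as a regression condition involves the design matrix. The next result verifies it for a change in homophily with respect to a binary attribute that the researcher does not observe. Limits are as $N\to\infty$ with $A$ and $B$ fixed.

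**Theorem 3:** Let $\delta_{ij}=\delta_N\varphi_i\varphi_j$, where $\varphi\in\{-1,1\}^N$ takes each value at least $N/3$ times. Suppose that, for some $d=d_N\in[1,N]$:

(i) $\theta_{ij,1}\ge\ln(d/N)$ for all $ij$, and $\sum_kd_k=O(Nd)$;

(ii) the fraction of pairs that are linked or have a common friend in $D_1\cup D_2$ tends to zero in probability;

(iii) $\Gamma=O(1)$.

If $\omega\to\infty$ and $\delta_N^2d/\omega^2\to\infty$, then the power of the test tends to one. $\square$

Condition (i) gives every pair a baseline chance of linking. Condition (ii) is sparsity. It holds if the average squared degree is $o_p(N)$. It concerns pairs rather than links, so most links may lie in triangles.

For example, split the agents into unobserved groups of size $d=o(\sqrt N)$. Let direct payoffs exceed $\ln(d/N)$ by a bounded amount. Add degree externalities as in Example 2, and add any function $\tau_t$ of the within-group triangles with $|\tau_t(z)|=O(|z|\ln N)$. Use unit revision rates, and let the initial and post-treatment networks be arbitrary sets of within-group links. Links across groups are then dominated by independent links with probability $O(d/N)$. So (i)–(iii) hold whenever $T\ge d\ln N$.

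With independent links of probability of order $d/N$, the signal in Auerbach (2022) is of order $|\delta_N|Nd$ and the noise is of order $N\sqrt d$. His consistency condition is then $\delta_N^2d\to\infty$. Because $\omega$ may diverge arbitrarily slowly, Theorem 3 attains the same rate.

## 5 Two limits on any test

The first limit concerns the rate and the second concerns the model.

**Theorem 4:** Fix $\alpha\in(0,1)$.

(a) Let $A>0$, $1\le d=o(\sqrt N)$, $T\ge d\ln N$ and $\delta_N^2d\to0$. Consider any test with level $\alpha$ when the surveys are independent draws from a common Erdős–Rényi distribution. Its power is at most $\alpha+o(1)$ along some sequence of alternatives $\delta_{ij}=\delta_N\varphi_i\varphi_j$ that satisfies the balance condition and (i)–(iii) of Theorem 3.

(b) Let $T\ge1$. Consider any test with level $\alpha$ over the models in which $U_1=U_2$ is a sum of direct payoffs and triangle-specific bonuses, with $|U_t(z)|\le3\ln(TN^3)|z|$. Consider an alternative under which pairs are independent, and each pair lies in $D_1\setminus D_2$ with probability at least $p$ and in $D_2\setminus D_1$ with probability at least $p$. If $Np^2\ge3\ln N$, the power is at most $\alpha+o(1)$.

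If the bonuses are instead attached to pairs of links that share an agent, the same conclusion holds once $Np\ge3\ln N$. $\square$

Part (a) shows that the rate in Theorem 3 is optimal. The first claim of part (b) shows that the range $d=o(\sqrt N)$ is optimal up to a factor $\sqrt{\ln N}$. Beyond it, the two observed networks are typically both equilibria of a single game with transitivity. The second claim shows that externalities outside triangles must be restricted in some way, as they are in (1) and (2).

## 6 Conclusion

Two surveys of a sparse network suffice to distinguish a change in pair-specific incentives from a change of equilibrium. This holds with unrestricted pair heterogeneity, nonparametric externalities and no mixing assumption, and at the optimal rate for independent links. The argument does rely on a potential, logit shocks and variation in survey dates. The constants in Theorem 2 are conservative, and I do not claim that the horizon $d\ln N$ is the shortest possible.

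## A Proofs

Write $(x,y)$ for a value of $(D_1,D_2)$ and $x_e=\mathbb 1\{e\in x\}$. Let $x_{-e}$ be the remaining indicators. Let $\mu$ be the law of $(D_1,D_2)$, and set $\pi=P_1\otimes P_2$ and $g=\mu/\pi$. Define
$$\mathcal E_e=E_\pi\mathrm{Var}_\pi(\sqrt g\mid x_{-e},y)+E_\pi\mathrm{Var}_\pi(\sqrt g\mid x,y_{-e}),\qquad\mathcal E=\sum_e\mathcal E_e.$$

### A.1 Theorem 1

**Lemma 1:** For arbitrary potentials $U_1$ and $U_2$, $\ \mathcal E\le3\Lambda/(2T)$. $\square$

**Proof of Lemma 1:** Let $z^e$ be $z$ with the link $e$ toggled, and let $q_t(z,e)=P_t(z^e)/(P_t(z)+P_t(z^e))$. The process jumps from $z$ to $z^e$ at a rate $\tilde q_t(z,e)\ge q_t(z,e)$. Both sets of rates are reversible for $P_t$. Let $M_{t,s}$ be the transition matrix over time $s$. For $f\ge0$, put
$$\mathcal D_t(f)=\frac12\sum_{z,e}P_t(z)q_t(z,e)\big(\sqrt{f(z)}-\sqrt{f(z^e)}\big)^2.$$
This functional is convex and homogeneous of degree one. Moreover, $\mathcal E=\mathcal E^x+\mathcal E^y$, where
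$$\mathcal E^x=\sum_yP_2(y)\mathcal D_1(g(\cdot,y)),\qquad\mathcal E^y=\sum_xP_1(x)\mathcal D_2(g(x,\cdot)).$$
By convexity, it suffices to compute these terms for fixed $(s_1,s_2,s_3)$ and bound their averages.

For any law $\nu$, differentiate $\mathrm{KL}(\nu M_{t,s}\|P_t)$ in $s$ and use $(u-v)\ln(u/v)\ge4(\sqrt u-\sqrt v)^2$. This gives
$$4\int_0^T\mathcal D_t(\nu M_{t,s}/P_t)\,ds\le\mathrm{KL}(\nu\|P_t)-\mathrm{KL}(\nu M_{t,T}\|P_t).\tag{3}$$
Also,
$$\mathrm{KL}(\nu\|P_t)=\text{constant}-\mathrm{ent}(\nu)-E_\nu U_t.\tag{4}$$

The first step is to bound $\mathcal E^y$. Let $Z'$ be the network just after the treatment. Given $D_1$, the law of $D_2$ is a mixture of the laws $M_{2,s_3}(Z',\cdot)$. By convexity,
$$\mathcal E^y\le E\,\mathcal D_2\big(M_{2,s_3}(Z',\cdot)/P_2\big).$$
Apply (3) with $\nu$ the point mass at $Z'$, and take expectations. By (4), the right side becomes $\mathrm{ent}(Z''\mid Z')+EU_2(Z'')-EU_2(Z')\le\Lambda$, where $Z''$ is the network a time $T$ later. So the average of $\mathcal E^y$ is at most $\Lambda/(4T)$.

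The second step is to decompose $\mathcal E^x$. Let $Z_s$ be the untreated network at time $s$, with law $\nu_s$. Put $f=\nu_{s_1}/P_1$, and let $R(x,\cdot)$ be the law of $D_2$ given $D_1=x$. Then $P_2(y)g(x,y)=f(x)R(x,y)$, and
$$\sum_y\Big(\sqrt{f(x)R(x,y)}-\sqrt{f(x^e)R(x^e,y)}\Big)^2=\big(\sqrt{f(x)}-\sqrt{f(x^e)}\big)^2+\sqrt{f(x)f(x^e)}\,\mathrm{Hel}(x,e),$$
where $\mathrm{Hel}(x,e)=\sum_y\big(\sqrt{R(x,y)}-\sqrt{R(x^e,y)}\big)^2$.

Squared Hellinger distance is at most relative entropy, and $R$ is $M_{1,s_2}$ followed by another Markov kernel. Hence
$$\mathrm{Hel}(x,e)\le\mathrm{KL}\big(M_{1,s_2}(x^e,\cdot)\,\|\,M_{1,s_2}(x,\cdot)\big).$$
Use $2\sqrt{f(x)f(x^e)}\le f(x)+f(x^e)$, reversibility and the symmetry of $\mathrm{Hel}$ to obtain
$$\mathcal E^x\le\mathcal D_1(f)+\tfrac12V(s_1,s_2),$$
where
$$V(s,u)=\sum_{x,e}\nu_s(x)\tilde q_1(x,e)\,\mathrm{KL}\big(M_{1,u}(x^e,\cdot)\,\|\,M_{1,u}(x,\cdot)\big).$$
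By (3) and (4), the average of $\mathcal D_1(f)$ is at most $\Lambda/(4T)$.

The third step is to bound the average of $V$. Let $k_u(x)=\mathrm{KL}(M_{1,u}(x,\cdot)\|P_1)$ and $J(s,u)=E\,k_u(Z_s)$. The forward equation gives
$$\partial_sJ=\sum_{x,e}\nu_s(x)\tilde q_1(x,e)\big(k_u(x^e)-k_u(x)\big).$$
For $u>0$, the backward equation gives
$$\partial_uk_u(x)=\sum_e\tilde q_1(x,e)\sum_z\big(M_{1,u}(x^e,z)-M_{1,u}(x,z)\big)\ln\frac{M_{1,u}(x,z)}{P_1(z)}.$$
Subtracting, $V=\partial_sJ-\partial_uJ$. By (4),
$$J(s,u)=\text{constant}-\mathrm{ent}(Z_{s+u}\mid Z_s)-EU_1(Z_{s+u}).$$
So $J$ is continuous and varies by at most $\Lambda$ on $[0,T]^2$. Each of its two partial derivatives therefore integrates to at most $T\Lambda$ in absolute value over the square, and the average of $V$ is at most $2\Lambda/T$.

The three contributions sum to $(\frac14+\frac14+1)\Lambda/T$. $\square$

**Proof of Theorem 1:** Let $\xi_1,\dots,\xi_N$ be independent standard normal variables, independent of the data. Define
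$$\bar a_k=a_{k,1}(D_1)-a_{k,2}(D_2),\qquad\beta_k=\text{the point of }[-2A,2A]\text{ closest to }\bar a_k+\xi_k/\sqrt{d_k}.$$
Put $\eta=\delta+\beta\oplus\beta$, so that $|\eta_e|\le5A$. For $e=ij$, put $h_e=1/d_i+1/d_j$. The expected degree of $k$ in $G$ is at most $2d_k$, so
$$E\sum_{e\in G}h_e\le2N.\tag{5}$$

Let $\mathcal R_e$ consist of $x_{-e}$, $y_{-e}$ and $x_e+y_e$. It determines whether $e\in G$. On that event it is equivalent to $\mathcal O$ together with all the signs other than $\epsilon_e$, because changing signs on $G$ does not change $D_1\cup D_2$. On the same event, define
$$p_e'=P(\epsilon_e=1\mid\mathcal R_e,\beta),\qquad p_e=P(\epsilon_e=1\mid\mathcal R_e),\qquad p_e^*=\pi(\epsilon_e=1\mid\mathcal R_e).$$

For a product law $Q$ and any law $\nu$, subadditivity of entropy gives $\mathrm{KL}(\nu\|Q)\le\sum_eE_\nu\mathrm{KL}(\nu(\epsilon_e\mid\epsilon_{-e})\|Q_e)$ (Boucheron, Lugosi and Massart 2013, Chapter 4). Bound each term by the chi-squared divergence, and use $\ell(w)(1-\ell(w))\ge e^{-|w|}/4$. Then
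$$E\,\mathrm{KL}\big(\mathrm{Law}(\epsilon\mid\mathcal O,\beta)\,\|\,Q_\eta\big)\le4e^{5A}\,E\sum_{e\in G}\big(p_e'-\ell(\eta_e)\big)^2.\tag{6}$$
It remains to bound three differences. Below, $x^0$ and $y^0$ are the two networks with $e$ removed. The pair $e\in G$ has no common friend in either, so (1) and (2) apply to both.

The first difference is $p_e'-p_e$. Changing $\epsilon_e$ from $-1$ to $1$ changes $\bar a_k$ by
$$\big[a_{k,1}(x^0+e)-a_{k,1}(x^0)\big]+\big[a_{k,2}(y^0+e)-a_{k,2}(y^0)\big].$$
By (2), the two corresponding normal laws of $(\bar a_k+\xi_k/\sqrt{d_k})_k$ have relative entropy at most $2B^2h_e$. By convexity and data processing, this also bounds the mutual information between $\epsilon_e$ and $\beta$ given $\mathcal R_e$. Pinsker's inequality yields
$$E[(p_e'-p_e)^2\mid\mathcal R_e]\le B^2h_e.$$

The second difference is $p_e-p_e^*$. On $\{e\in G\}$,
$$\mathrm{Var}_\pi(\sqrt g\mid\mathcal R_e)=E_\pi[g\mid\mathcal R_e]\Big(1-\big(\sqrt{p_ep_e^*}+\sqrt{(1-p_e)(1-p_e^*)}\big)^2\Big)\ge E_\pi[g\mid\mathcal R_e]\,(p_e-p_e^*)^2.$$
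Therefore
$$E\big[\mathbb 1\{e\in G\}(p_e-p_e^*)^2\big]\le E_\pi\mathrm{Var}_\pi(\sqrt g\mid\mathcal R_e)\le E_\pi\mathrm{Var}_\pi(\sqrt g\mid x_{-e},y_{-e})\le\mathcal E_e.$$
The last step is the Efron–Stein inequality, since $x_e$ and $y_e$ are conditionally independent under $\pi$.

The third difference is $p_e^*-\ell(\eta_e)$. By (1), $p_e^*=\ell(\lambda_e)$ with
$$\lambda_e=\delta_{ij}+\sum_{k\in\{i,j\}}\big[a_{k,1}(x^0)-a_{k,2}(y^0)\big]+r_{ij,1}(x^0)-r_{ij,2}(y^0).$$
By (2) and $d_k\ge1$, each bracket is within $B\sqrt{h_e}$ of $\bar a_k$, and each remainder is at most $B\sqrt{h_e}$ in absolute value. Also $|\beta_k-\bar a_k|\le|\xi_k|/\sqrt{d_k}$. Hence
$$|\lambda_e-\eta_e|\le4B\sqrt{h_e}+\frac{|\xi_i|}{\sqrt{d_i}}+\frac{|\xi_j|}{\sqrt{d_j}}.$$
Since $\ell'\le1/4$, it follows that $E[(p_e^*-\ell(\eta_e))^2\mid D_1,D_2]\le(3B^2+1)h_e$.

Insert the three bounds into (6) and use (5). The result is at most $C(N+\mathcal E)$, which is at most $CN\Gamma$ by Lemma 1.

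For the second claim, take $\beta=0$. Then $p_e'=p_e$ and $p_e^*=1/2$. The constant in (6) can be replaced by $4$, so the bound is $4\mathcal E\le6\Lambda/T$. $\square$

### A.2 Theorem 2

**Proof of Theorem 2:** Take $\beta$ from Theorem 1, and set
$$\eta=\delta+\beta\oplus\beta,\qquad b=\tanh(\eta/2),\qquad X=\epsilon-b,\qquad\hat\eta=\hat\beta\oplus\hat\beta.$$
Inner products and the norm $\|\cdot\|_2$ are taken in $\mathbb R^G$. On $[-5A,5A]$, the slope of $\tanh(\cdot/2)$ lies between $c_0=\frac12\cosh^{-2}(5A/2)$ and $\frac12$. Put $\kappa=\omega^2N/(12+6/c_0)^2$. We may assume $\kappa\ge N$, since otherwise the claims are trivial for large $C$. If $n=0$, the test does not reject and $\rho=0$, so only $n\ge1$ matters.

The first step is to control the noise. Let $\Pi$ be the orthogonal projection onto the span of $\delta$ and the vectors $\beta'\oplus\beta'$, $\beta'\in\mathbb R^N$. This space has dimension at most $N+1$. Define the event
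$$\mathcal B=\big\{\|X\|_{\infty\to1}>6\sqrt{n\kappa}\big\}\cup\big\{\|\Pi X\|_2>6\sqrt\kappa\big\}.$$
Under $Q_\eta$, Hoeffding's inequality gives $Q_\eta(\langle w,X\rangle>s)\le\exp(-s^2/(2\|w\|_2^2))$ for every fixed $w\ne0$. The norm $\|X\|_{\infty\to1}$ is a maximum of $4^N$ such forms with $\|w\|_2^2\le4n$. The norm $\|\Pi X\|_2$ is at most twice a maximum over a $\frac12$-net of at most $5^{N+1}$ unit vectors. Thus
$$Q_\eta(\mathcal B)\le(4^N+5^{N+1})e^{-9\kappa/2}\le e^{-\kappa}.$$

For any two laws, $P(\mathcal B)\ln(1/Q(\mathcal B))\le\mathrm{KL}(P\|Q)+\ln2$. Apply this conditionally on $(\mathcal O,\beta)$ and use Theorem 1 to get
$$P(\mathcal B)\le\frac{CN\Gamma+\ln2}{\kappa}\le\frac{C\Gamma}{\omega^2}.$$
It now suffices to show that neither error in the theorem occurs outside $\mathcal B$.

The second step uses the first-order condition for $\hat\beta$. Because $\beta$ is feasible, $\langle\epsilon-\hat b,\beta\oplus\beta-\hat\eta\rangle\le0$. Let $\Delta=\|\eta-\hat\eta\|_2$, and note that $\eta-\hat\eta$ lies in the range of $\Pi$. Outside $\mathcal B$,
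$$\langle\epsilon-\hat b,\delta\rangle\ge\langle\epsilon-\hat b,\eta-\hat\eta\rangle=\langle b-\hat b,\eta-\hat\eta\rangle+\langle X,\eta-\hat\eta\rangle\ge c_0\Delta^2-6\sqrt\kappa\,\Delta.\tag{7}$$

Under $H_0$ the left side of (7) is zero, so $\Delta\le6\sqrt\kappa/c_0$. Hence
$$S(\epsilon-\hat b)\le2\|X\|_{\infty\to1}+2\sum_{e\in G}|b_e-\hat b_e|\le12\sqrt{n\kappa}+\sqrt n\,\Delta\le\omega\sqrt{Nn},$$
and the test does not reject. This proves (a). If the true $\delta$ is used as an offset, then $\hat\eta=\delta+\hat\beta\oplus\hat\beta$, and the same argument applies with zero on the left side of (7).

For (b), suppose $\rho^2>(12/c_0)\gamma\omega\sqrt{Nn}$. Since $|\delta_{ij}|\le\gamma$, we have $\rho\le\gamma\sqrt n$. It follows that
$$\Delta\ge\rho>(12/c_0)\,\omega\sqrt N\ge(12/c_0)\sqrt\kappa.$$
The right side of (7) is then at least $c_0\rho^2/2$. By the definitions of $\gamma$ and $S$, the left side is at most $\gamma S(\epsilon-\hat b)/2$. Therefore $S(\epsilon-\hat b)\ge c_0\rho^2/\gamma>\omega\sqrt{Nn}$, and the test rejects. $\square$

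### A.3 Theorem 3

**Lemma 2:** Suppose (i)–(iii) of Theorem 3 hold and $d\to\infty$. There is $c>0$ such that, with probability tending to one, any two disjoint sets of at least $N/20$ agents are joined by at least $cNd$ pairs of $G$. $\square$

**Proof of Lemma 2:** Index the at most $3^N$ choices of the two sets by $\sigma$. Write $e\in\sigma$ if $e$ joins them, and let $Y_\sigma$ be the number of such pairs in $G$. For a constant $c$ chosen below, define
$$w_\sigma=\frac{e^{-Y_\sigma}}{e^{-cNd}+\sum_{\sigma'}e^{-Y_{\sigma'}}},\qquad w=\sum_\sigma w_\sigma\le1,\qquad w_e=\sum_{\sigma\ni e}w_\sigma.$$
If some $Y_\sigma\le cNd$, then $w\ge1/2$. So it suffices to show that $Ew\to0$.

Any $\sigma$ with $Y_\sigma>cNd+2N$ has $w_\sigma\le e^{-2N}$. Since $N^23^Ne^{-2N}\le1$,
$$\sum_{e\in G}w_e=\sum_\sigma w_\sigma Y_\sigma\le(cNd+2N)w+1.\tag{8}$$

Call a pair *open* if it is not linked and has no common friend in $x\cup y$. Adding an open pair $e$ to $x$ creates no triangle in the union. It therefore adds $e$ to $G$ and changes $G$ in no other way. The numerator of $w_e$ is multiplied by $\exp(-1)$ and its denominator decreases, so
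$$w_e(x,y)\le\min\{1,\ 3w_e(x+e,y)\}.$$

By (1), (2) and (i), an open pair has $q_1(x,e)\ge c_1d/N$, where $c_1>0$ depends only on $A$ and $B$. Also $\pi(x,y)q_1(x,e)\le\pi(x+e,y)$. The inequality $u^2\le2v^2+2(u-v)^2$ then gives
$$q_1(x,e)\mu(x,y)\le2\mu(x+e,y)+2\pi(x,y)q_1(x,e)\Big(\sqrt{g(x,y)}-\sqrt{g(x+e,y)}\Big)^2.$$
Multiply by $w_e(x,y)$ and sum over all $(x,y)$ and all open $e$:
$$\frac{c_1d}{N}\,E\sum_{e\text{ open}}w_e\le6\,E\sum_{e\in G}w_e+2\mathcal E.\tag{9}$$

Each $\sigma$ contains at least $N^2/400$ pairs. By (ii), with probability tending to one each $\sigma$ contains at least $N^2/800$ open pairs. The left side of (9) is thus at least $c_2Nd\,(Ew-o(1))$, with $c_2=c_1/800$.

Choose $c=c_2/12$. By (iii) and Lemma 1, $\mathcal E=O(N)$. Combining (8) and (9) gives
$$c_2Nd\,(Ew-o(1))\le\tfrac12c_2Nd\,Ew+O(N).$$
Since $d\to\infty$, it follows that $Ew\to0$. $\square$

**Proof of Theorem 3:** Because $|\delta_N|\le A$, the rate condition implies $d\to\infty$. The value of $\rho$ does not depend on the sign of $\delta_N$, so suppose $\delta_N>0$. Fix any $\beta'\in\mathbb R^N$ and consider the residuals $\delta_N\varphi_i\varphi_j-\beta_i'-\beta_j'$.

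Suppose first that at least half of the agents with one value of $\varphi$ have $\beta_i'\le0$. The residual is then at least $\delta_N$ on all pairs of these agents. They number at least $N/6$, so for large $N$ they can be split into two sets of size at least $N/20$.

Otherwise, at least half of each group has $\beta_i'>0$. The residual is then at most $-\delta_N$ on all pairs joining these two sets.

In either case, the event of Lemma 2 implies that the sum of squared residuals over $G$ is at least $c\,\delta_N^2Nd$. Hence $\rho^2\ge c\,\delta_N^2Nd$ with probability tending to one. Moreover, $\gamma\le|\delta_N|$, and $n=O_p(Nd)$ by (i). So $\gamma\omega\sqrt{Nn}/\rho^2=O_p\big(\omega/(|\delta_N|\sqrt d)\big)=o_p(1)$. Theorem 2(b) completes the proof. $\square$

### A.4 Theorem 4

**Proof of part (a):** This is the usual second-moment argument for two communities (see Mossel, Neeman and Sly 2015). Put $\theta_0=\ln(d/N)$ and $\bar p=\frac12[\ell(\theta_0+\delta_N)+\ell(\theta_0-\delta_N)]$. Let all links be independent, with probability $\bar p$ in the first network and $\ell(\theta_0-\delta_N\varphi_i\varphi_j)$ in the second.

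These data arise in the model with stationary initial and post-treatment networks, $\theta_{ij,1}=\ell^{-1}(\bar p)$, $a_{k,1}=0$, and constant agent effects $a_{k,2}=(\theta_0-\ell^{-1}(\bar p))/2=o(1)$. Convexity of $\ell$ on the negative half-line gives $\theta_{ij,1}\ge\theta_0$ for large $N$. Degrees are of order $d=o(\sqrt N)$ and $\Lambda=O(Nd\ln N)$, so (i)–(iii) hold.

The second network has link probabilities $\bar p+h\varphi_i\varphi_j$ for some $h$, with $\zeta=h^2/(\bar p(1-\bar p))=O(\delta_N^2d/N)$. Average over a uniformly random $\varphi$. Let $W$ be the likelihood ratio of this mixture to the null in which both networks have link probability $\bar p$. With $\chi_i$ independent uniform signs,
$$E_0W^2=E\prod_{i<j}(1+\zeta\chi_i\chi_j)\le E\exp\Big(\frac\zeta2\Big(\sum_i\chi_i\Big)^2\Big)\le(1-N\zeta)^{-1/2}\to1.$$
So the average power is at most $\alpha+o(1)$. A random $\varphi$ is balanced with probability tending to one, so some balanced $\varphi$ satisfies the same bound. $\square$

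**Proof of part (b):** Call $(x,y)$ *closed* if every link of $x\setminus y$ lies in a triangle contained in $x\setminus y$, and likewise for $y\setminus x$. A given pair has no common friend in $D_1\setminus D_2$ with probability at most $(1-p^2)^{N-2}$, and similarly for $D_2\setminus D_1$. By a union bound, the data are closed with probability tending to one under the alternative.

Fix a closed $(x,y)$. For each $e\in x\triangle y$, choose such a triangle $F_e\ni e$. With $\lambda=\ln(TN^3)$, define
$$U(z)=\lambda|z\cap x\cap y|-\lambda|z\setminus(x\cap y)|+2\lambda\sum_{e\in x\triangle y}\mathbb 1\{F_e\subseteq z\}.$$
Then $|U(z)|\le3\lambda|z|$.

At $z=x$, every present link has marginal payoff at least $\lambda$. Every absent link has marginal payoff $-\lambda$, because any $F_f$ that contains it lies in $y\setminus x$ and so has another absent link. The same holds at $z=y$.

Consider the null model with $U_1=U_2=U$ and unit revision rates, in which the network starts at $x$ and the treatment moves it to $y$. The probability that any revision changes a link before the second survey is at most $3TN^2e^{-\lambda}=3/N$. So the data equal $(x,y)$ with probability at least $1-3/N$.

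A level $\alpha$ test therefore rejects at $(x,y)$ with probability at most $\alpha/(1-3/N)$. This holds at every closed $(x,y)$, which proves the first claim.

For the second claim, let $F_e$ consist of $e$ and an adjacent link on the same side of $x\triangle y$. Such a choice exists if every agent has at least two links on each side. That fails with probability at most $2N^2(1-p)^{N-2}\to0$. The rest of the argument is unchanged. $\square$
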